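# Sparse Random Interlinks Bound Collective Influence in Networks of Arbitrary Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morone, Roth, Min, Stanley and Makse proposed an activation rule that should let a network of networks (NoN) exert control between its modules without becoming fragile. Their theory assumes a locally tree-like network. We prove robustness for arbitrary modules and arbitrary fixed interlinks, under two conditions: independent random interlinks are present at some positive density, and the input reaches two macroscopic groups of modules. With high probability the nodes can then be given weights of bounded mean such that the damage done by silencing *any* set is at most its total weight, up to a vanishing error. The bound is independent of the wiring, the degrees and the distance to the percolation threshold. Hence the mean giant component is asymptotically Lipschitz in the failure rate, away from total failure. We also prove a sharp cube-root bound for targeted attacks. For bounded degrees, robustness survives a small fraction of catastrophic dependencies, whereas two randomly interlinked modules under the catastrophic rule can lose their giant component only by a jump.

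---

A modular system needs links through which one module controls another, and such links can also transmit failures. In the model of Buldyrev et al. [2] they cause abrupt collapse. Morone et al. [1] introduced a different rule, the R-NoN, to describe brain activation. They found a continuous transition and attributed it to two features: control is local, and a node may reach the giant component through its own module *or* through another. They also extended the Collective Influence index [4] in order to locate the nodes on which global communication depends.

These conclusions, like those of [3], rest on message passing on trees and on simulations. Brain modules have loops, hubs and spatial structure, and such details can matter. Weak interdependence leaves the transition continuous on random graphs [5], but is predicted to make it abrupt on planar lattices [6].

This leaves two questions. Does robustness belong to the rule, or to the networks on which it was tested? And can a map that assigns one number to each node control the joint effect of a set of nodes?

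The closest rigorous results concern special substrates. The giant component of a supercritical random graph is stable under small deletions [7, 8], and in the Erdős–Rényi case it is a decorated expander [9, 10]. Adding random links to a connected bounded-degree graph gives expansion of order at least $1/\log N$ [11]. The giant component of a fixed graph with added random links is studied in [12], and random links underlie the continuity of Achlioptas processes [13]. Here we obtain a linear bound that holds for all substrates and is uniform through the critical point.

## Results

The $N$ nodes are divided into modules. The intralinks, and any number of *fixed* interlinks, are arbitrary. In addition, each pair of nodes in different modules receives an independent Poisson$(\kappa/N)$ number of *random* interlinks, where $\kappa>0$ is a constant.

Let $I$ be the set of nodes that receive input. Under the R-NoN rule, a node is **active** if it lies in $I$ and either has no interlinks or has an interlink to a node of $I$. Under the *modular* rule, every node of $I$ is active. In both cases $G(I)$ is the fraction of the $N$ nodes in the largest connected set of active nodes, using links of both kinds.

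We call $I$ **$\alpha$-balanced** if the modules can be grouped into two sides, each containing at least $\alpha N$ nodes of $I$. The set $I$ is chosen independently of the random interlinks. "With high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$, uniformly over the networks and inputs allowed in each statement.

**The influence map.—** Our main result is the following.

**Theorem 1.** *For all $\alpha,\kappa>0$ there is a constant $K$ with the following property. Under the R-NoN or the modular rule, if $I$ is $\alpha$-balanced, then w.h.p. there are weights $w_i\ge0$ with $\sum_i w_i\le KN$ such that, for every set of nodes $T$,*
$$G(I)-G(I\setminus T)\le \frac1N\sum_{i\in T}w_i+o(1).\tag{1}$$

The set $T$ may be chosen with full knowledge of the network. Hubs and bottlenecks may have huge weights. What Eq. (1) excludes is a hidden collective effect, in which a set of small total weight does great damage.

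**Robustness to typical inputs.—** Suppose that, given the network, each node is silenced with probability at most $\varepsilon$. By Eq. (1) the expected damage is at most $K\varepsilon+o(1)$, however the failures are correlated.

In particular, let $G(q)$ be the giant component when each node is silent independently with probability $q$. Couple all values of $q$ by silencing nodes in random order.

**Corollary.** *Let the full node set be $\alpha$-balanced and let $q_0<1$. Under either rule there is $K'=K'(\alpha,\kappa,q_0)$ such that*
$$0\le \mathbb E G(q)-\mathbb E G(q')\le K'(q'-q)+o(1)\qquad(q\le q',\ q\le q_0).$$
*If the intralinks and fixed interlinks have bounded degree, then w.h.p. $G(q)=\mathbb EG(q)+o(1)$ for all $q$ simultaneously.*

The random interlinks cannot be omitted. Take two identical chains of layers, with $\lceil\log_2N\rceil$ nodes per layer and consecutive layers completely joined. Join corresponding nodes of the two chains by fixed interlinks. When $(1-q)^2>1/2$, w.h.p. every layer contains an active node. When $(1-q)^2<1/2$, inactive layers cut the chains into sublinear pieces. So with $\kappa=0$ this R-NoN jumps from $G=1/2$ to $G=0$. Local control alone does not give robustness.

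**Response to rare inputs.—** Let $\mathrm{vol}(T)$ be the number of links between active nodes that lose an endpoint when $T$ is silenced.

**Theorem 2.** *Under the hypotheses of Theorem 1 there is $K=K(\alpha,\kappa)$ such that w.h.p., for every $T$,*
$$G(I)-G(I\setminus T)\le K\,(\mathrm{vol}(T)/N)^{1/3}+o(1).$$
*If the intralinks and fixed interlinks have degree at most $\Delta$, then for each $s>0$, w.h.p. halving $G$ requires $|T|/N\ge c\,G(I)^{3+s}-o(1)$, where $c=c(\alpha,\kappa,\Delta,s)>0$.*

The exponent 3 is sharp. Take two equal modules with no intralinks, full input, and $\kappa=2(1+\varepsilon)$. This is a slightly supercritical bipartite random graph. Its giant component has $\Theta(\varepsilon)N$ nodes and only $\Theta(\varepsilon^3)N$ independent cycles. Silencing $O(\varepsilon^3)N$ nodes turns it into a forest, which $o(N)$ further removals shatter.

**Universality classes.—** Under the catastrophic rule (C-NoN) for two modules, a pair of sets $U_1,U_2\subseteq I$ is *viable* if each is connected within its own module and each of their nodes has an interlink to the other set. Let $G_C(I)$ be the largest value of $(|U_1|+|U_2|)/N$.

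**Theorem 3.** *Consider two modules of maximum degree $\Delta$, joined only by random interlinks. W.h.p. every input $I$ satisfies either $G_C(I)\le4/N$ or $G_C(I)\ge 1/(2e^2\Delta^2\kappa)$.*

Thus a giant component, if present, is destroyed by a single failure, whatever the order in which nodes are silenced. This is an elementary counting argument; the case of two Erdős–Rényi layers is treated much more precisely in [14].

To mix the two kinds of control, start with an R-NoN. Independently with probability $\nu$, give each node a uniformly random *supporter*. Repeatedly silence every node whose supporter is not in an active component of at least $\sqrt N$ nodes. Let $G_\nu(q)$ be the fraction of nodes in such components when the cascade ends.

**Theorem 4.** *Let the full node set be $\alpha$-balanced, let the intralinks and fixed interlinks have bounded degree, and let $q_0<1$. There are $\nu_0>0$ and $K''$, depending only on $\alpha,\kappa,q_0$, such that for each $\nu\le\nu_0$, w.h.p.*
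$$|G_\nu(q)-G_\nu(q')|\le K''|q-q'|+o(1)\qquad\text{for all }q,q'\le q_0 .$$

## Discussion

For two macroscopic, randomly interlinked modules of bounded degree, the rule decides the order of the transition. The R-NoN and modular rules give a continuous transition, and the C-NoN rule gives a jump whenever it supports a giant component. The robust behaviour also tolerates a fraction of catastrophic dependencies that does not depend on the modules, lattices included.

The results have limits. The map is an upper bound on influence, and we give no efficient algorithm for finding it. We do not claim that the index of [1] satisfies Eq. (1). Purely one-to-one interlinks are covered only after a positive density of independent interlinks is added.

# Supplementary Info

## Message passing on an arbitrary graph

We first work without an activation rule. Let $F$ be any graph on a set $V$ divided into sides $V_1,V_2$, with $|V|\le N$ and $|V_a|\ge\alpha N$. Let $0<\kappa\le1$. Random links *of rate $\kappa$* are independent Poisson$(\kappa/N)$ numbers of links between the pairs on opposite sides. Let $X$ be $F$ with these links added, and let $Z$ be its largest component. Constants in $O(\cdot)$ depend only on $\alpha$ and $\kappa$.

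**Proposition A.** *W.h.p. there are nonnegative weights of total $O(N)$ such that, for every $R\subseteq V$, the graph $X-R$ has a component with at least $|Z|-w(R)-o(N)$ nodes.*

**Proposition B.** *W.h.p., for every $\ell$ and every $R\subseteq V$ touching at most $\ell$ links, $X-R$ has a component with at least $|Z|-O(\ell^{1/3}N^{2/3})-o(N)$ nodes.*

The first two lemmas adapt standard sprinkling and branching arguments [7, 12].

**Lemma 1.** *Fix $M$ disjoint node sets, called blocks, and add random links of rate $\kappa\varepsilon$. For disjoint unions of blocks $A,B$, let $e(A,B)$ count the new links between them, and let $x(A,B)$ count the pairs in $A\times B$ on opposite sides. If $s\ge2M$ and $s\to\infty$, then w.h.p. all such $A,B$ satisfy*
$$e(A,B)\ge \frac{\kappa\varepsilon\, x(A,B)}{2N}-s .$$
*Moreover, if $A\cup B$ has at least $y$ nodes on each side, then $x(A,B)\ge \frac y4\min(|A|,|B|)$.*

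*Proof.* A Poisson variable $\xi$ of mean $\mu$ satisfies $\mathbb P(\xi\le\mu/2-s)\le e^{\mu/2-s}\,\mathbb Ee^{-\xi}\le e^{-s}$. There are at most $3^M$ pairs $A,B$, which proves the first claim.

For the second, if one of the two sets holds at least half of $A\cup B$ on both sides, then $x\ge\frac y2\min(|A|,|B|)$. Otherwise they hold the majority on opposite sides, and $x\ge y|A\cup B|/8$. ∎

We also use an elementary **grouping fact**. If $S$ nodes are divided into classes, none with more than $S-3d$ nodes, then the classes can be split into two parts with at least $d$ nodes each. To see this, take the largest class if it has at least $d$ nodes, and otherwise accumulate classes until $d$ is reached.

For $z=(z_1,z_2)\ge0$, give each node of side $a$ an independent Poisson$(\kappa z_{3-a})$ number of *marks*. A mark stands for a random link that leads to the giant component. Thus the interlinks act as an external field, as in [15, 16]. Define
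$$\Psi_a(z)=\frac1N\sum_{u\in V_a}\mathbb P(\text{the $F$-component of $u$ contains a mark}).$$
The map $\Psi$ is monotone. Let $\theta$ be its largest fixed point, so that $\Psi(z)\ge z$ implies $\theta\ge z$.

**Lemma 2.** *W.h.p. $|Z\cap V_a|=(\theta_a+o(1))N$. If $L\to\infty$, then w.h.p. only $o(N)$ nodes outside $Z$ lie in components of at least $L$ nodes. Both statements are uniform in $F$.*

*Proof.* It suffices to treat a subsequence of any given sequence of graphs. So assume that $|V_a|/N\to v_a$, and that for all $i,j$ the number of $F$-components with $i$ nodes on side 1 and $j$ on side 2 is $(\pi_{ij}+o(1))N$. Put $m=(v_1,v_2)-\sum\pi_{ij}(i,j)$. For $z$ with positive entries,
$$\Psi(z)\to\Psi^*(z)=m+\sum_{i,j}\pi_{ij}\,(i,j)\,\bigl(1-e^{-\kappa(iz_2+jz_1)}\bigr).$$

Explore $X$ from a random node, one $F$-component at a time, and stop at any fixed size. The exploration converges to a branching process in which $m$ represents infinite components. Two such explorations are asymptotically independent. Hence the fraction of nodes that are on side $a$ and in components of size at least $L$ converges in probability. As $L\to\infty$ its limit decreases to $\theta_a^*$, where $\theta^*$ is the largest fixed point of $\Psi^*$. By monotonicity, every limit point $z$ of $\theta$ satisfies $z\le\Psi^*(z)$, so $z\le\theta^*$. This settles the case $\theta^*=0$.

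Otherwise both entries of $\theta^*$ are positive. For $0<r<1$, strict concavity of $1-e^{-x}$, together with the constant term $m$, gives $\Psi^*(r\theta^*)>r\theta^*$ in both coordinates. The inequality persists for large $N$, so $\theta\to\theta^*$. It also persists when $\kappa$ is slightly reduced.

At the reduced rate, and with $L\to\infty$ slowly, the components of size at least $L$ therefore cover at least $(r\theta_a^*-o(1))N$ nodes of side $a$. Use them as blocks in Lemma 1, with $s=o(N)$. By the grouping fact, the remaining links join all but $o(N)$ of their nodes into one component. Now let $r\to1$. ∎

## Theory of the influence map

Put $t=\theta_1+\theta_2$ and suppose $t>0$. A node can itself be marked, so $\theta_a\ge\alpha(1-e^{-\kappa\theta_{3-a}})\ge\alpha\kappa\theta_{3-a}/2$. Hence
$$\theta_a\ge4\beta t,\qquad\text{where }\beta=\alpha\kappa/12 .$$
At $z=\theta$, every node thus has a mean number of marks between $f:=4\beta\kappa t$ and 1. For these marks define
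$$g_a=\frac1N\sum_{u\in V_a}\mathbb P(\text{the $F$-component of $u$ contains at least two marks}),\qquad \gamma=\max_a\frac{g_a}{\theta_a}\le1 .$$

### Long routes force redundancy

The next lemma is the reason why the shape of $F$ does not matter. A long route to a mark passes many nodes, and each of them may carry a second mark.

**Lemma 3.** *Let the nodes carry independent Poisson marks with means in $[f,1]$. List the $F$-component of $u$ in breadth-first order $u=u_1,u_2,\dots$. Let $p_k$ be the probability that it has at least $k$ marks, and let $J_k$ be the index of the node bearing the $k$th mark. For an absolute constant $C_0$,*
$$p_2\ge \frac f6\,p_1,\qquad \sum_{k=1,2}\mathbb E\bigl[J_ke^{fJ_k/4};\ \text{the $k$th mark exists}\bigr]\le \frac{C_0\,p_2}{f}.$$

*Proof.* Represent the nodes by consecutive intervals whose lengths are their means. The marks form a unit-rate Poisson process on an interval $[0,\Lambda]$. With $y=\min(\Lambda,1)\ge f$, we have $p_1\le y$ and $p_2\ge y^2/6$. A mark at position $x$ has index at most $1+x/f$. So the sum is at most
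$$e^{1/4}\int_0^\Lambda(1+x/f)(1+x)e^{-3x/4}\,dx\le C\,(y+y^2/f)\le 2Cy^2/f .\qquad∎$$

In particular $\gamma\ge f/6$.

### Setting links aside

**Lemma 4.** *Let $\chi=2\alpha\beta\kappa$, $0<\eta\le1/4$ and $\varepsilon=\chi\gamma\eta/8$. The largest fixed point $\theta'$ at rate $\kappa'=\kappa(1-\varepsilon)$ satisfies $(1-\eta)\theta\le\theta'\le\theta$.*

*Proof.* The upper bound is monotonicity. For the lower bound, suppose without loss of generality that $\gamma=g_1/\theta_1$. Put
$$d_1=\eta/2,\qquad d_2=d_1+\varepsilon/\chi\le\eta,\qquad z_a=\theta_a\frac{1-d_a}{1-\varepsilon}.$$
Since $d_a\ge\varepsilon$, we have $z_a\le\theta_a(1-d_a+\varepsilon)$.

The marks for $(\kappa',z)$ arise from those for $(\kappa,\theta)$ by deleting each mark on side $3-a$ with probability $d_a$. Write $\Psi'$ for the map at rate $\kappa'$.

For $u\in V_2$, the first mark lies on side 2 whenever $u$ is itself marked. These cases have total weight at least $\alpha f/2\ge\chi\theta_2$. Hence
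$$\Psi_2'(z)\ge\theta_2(1-d_2)+\chi\theta_2(d_2-d_1)=\theta_2(1-d_2+\varepsilon).$$

For $u\in V_1$, count also the event that the first mark is deleted and the second is kept:
$$\Psi_1'(z)\ge\theta_1(1-d_2)+g_1d_1(1-d_2)\ge\theta_1\Bigl(1-d_1-\frac{\gamma\eta}8+\frac{\gamma\eta}4\Bigr)\ge\theta_1(1-d_1+\varepsilon).$$
Thus $\Psi'(z)\ge z\ge(1-\eta)\theta$. ∎

### Cells of small radius

Fix $\delta>0$ and assume $t\ge\delta$. The $o(\cdot)$ terms may now depend on $\delta$ and $\eta$, but the constants in $O(\cdot)$ do not.

For fixed $0<\eta\le\eta_0:=\beta/16$, split the random links independently into a part of rate $\kappa'$ and a *reserve* of rate $\kappa\varepsilon$. Let $X'$ be $X$ without the reserve, and let $Z'$ be its largest component. By Lemmas 2 and 4, w.h.p.
$$Z'\subseteq Z,\qquad |Z\setminus Z'|\le\eta tN+o(N),\qquad |Z|\le2tN.$$
Put $h=\kappa\chi\beta\,\eta^2\gamma t/512$, and note that $h\le\varepsilon f$.

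**Lemma 5.** *W.h.p. $X'$ determines a set $Z_\eta\subseteq Z$ with $|Z\setminus Z_\e|\le8\eta tN$ (writing $Z_\e=Z_\eta$), and a partition of $Z_\eta$ into at most $4htN$ cells. Each node is within distance $r_\eta=O(\log(1/\eta)/t)$ in $X'$ of the centre of its cell.*

*Proof.* **A comparison structure.** Define $\mathcal T(u)$ recursively. Take a copy of the $F$-component of $u$. Give each of its nodes random links of rate $\kappa'$ to the nodes $v$ of the opposite side, each link ending at the root of an independent copy of $\mathcal T(v)$.

Place an independent Poisson$(h)$ number of *sources* at every node. Let $D(u)$ be the distance from the root to the nearest source, and put
$$\varphi_a(r)=\frac1N\sum_{u\in V_a}\mathbb P(D(u)\le r).$$
Since $\kappa'\theta_a+h\le\kappa\theta_a$, induction on the number of generations gives
$$\frac1N\sum_u\mathbb P(D(u)<\infty)\le t.\tag{2}$$

**A logistic lower bound.** Let $\lambda=f/(2C_0+16)$ and $\zeta=\alpha h/(2\gamma t)\le1$. Note that $\zeta$ is a constant multiple of $\eta^2$. Define $\psi(r)=0$ for $r\le0$, and for $r>0$ by
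$$\psi'=\lambda H,\qquad H=(\psi+\zeta)(1-\psi).$$
Solving the equation, and using $|(\log H)'|\le2\lambda$, we get for $r,j\ge0$
$$1-\psi(r)\le\frac2\zeta e^{-\lambda r},\qquad \psi(r)-\psi(r-j)\le\lambda je^{2\lambda j}H(r).\tag{3}$$

We claim that $\varphi_a(r)\ge\theta_a'\psi(r)$ for all integers $r\ge0$, and argue by induction on $r$.

Use the marks for $(\kappa',\theta')$, whose means are at least $f/2$. Let $g_a'\le g_a\le\gamma t$ be the corresponding two-mark quantity. Keep a mark at $u_j$ with probability $\psi(r-j)$. The node $u_j$ is within distance $j-1$ of $u$. By the induction hypothesis, the probability that some link leads to a source within distance $r$ of $u$ is therefore at least the probability that some mark is kept.

Let $A_a$ be the latter probability, summed over $u\in V_a$ and divided by $N$. Use only the first two marks. By Eq. (3), and by Lemma 3 with $f/2$ in place of $f$,
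$$A_a\ge\theta_a'\psi+g_a'\psi(1-\psi)-\lambda H\,\frac{2C_0\,g_a'}{f}\ \ge\ \theta_a'\psi-g_a'\zeta(1-\psi),$$
where $\psi$ and $H$ are evaluated at $r$.

If $A_a\ge\theta_a'\psi$, the claim holds. Otherwise a source at the root contributes enough, because $\theta'_a\le|V_a|/N$:
$$\varphi_a(r)\ge A_a+(1-e^{-h})\Bigl(\frac{|V_a|}N-A_a\Bigr)\ge A_a+\frac{h\alpha}2(1-\psi)\ge\theta_a'\psi .$$

Choose $\rho=\lceil\lambda^{-1}\log(2/(\zeta\eta))\rceil=O(\log(1/\eta)/t)$. The claim and Eqs. (2) and (3) give
$$\frac1N\sum_u\mathbb P(\rho<D(u)<\infty)\le t-(1-\eta)^2t\le2\eta t .$$

Let $L=\lfloor1/h\rfloor$. Suppose that $\mathcal T(u)$ has at least $L'$ nodes, but its ball of radius $\rho$ has fewer than $L$. Then $\rho<D(u)<\infty$ with conditional probability at least $e^{-1}(1-e^{-h(L'-L)})$. For a sufficiently large fixed $L'$, the probabilities of this situation therefore sum over $u$ to at most $6\eta tN$.

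**Return to the graph.** Call $u$ *thin* if its $X'$-component has at least $L'$ nodes but its ball of radius $\rho+1$ has fewer than $L$.

Explore $X'$ and $\mathcal T(u)$ together, breadth first. Only boundedly many random links are exposed, and their far ends are uniform on the appropriate side. If $u$ is thin, all nodes within distance $\rho$ have fewer than $L$ neighbours. The two balls of radius $\rho$ then agree, unless one of these ends is joined to $u$ or to another end by a short $F$-path through nodes with fewer than $L$ neighbours. This has probability $o(1)$.

Continue the exploration by whole $F$-components, up to size $L'$. Either an $F$-component with at least $L'$ nodes is met, or a repetition again has probability $o(1)$. Hence the expected number of thin nodes is at most $6\eta tN+o(N)$.

Adding one link changes that number by at most $2(L^{\rho+1}+L')$. Its variance is therefore at most a constant times $N$, by the Poincaré inequality for Poisson variables, and it is concentrated.

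Let $Z_\eta$ consist of the nodes of $Z'$ that are not thin. As centres, take a maximal subset of $Z_\eta$ whose balls of radius $\rho+1$ are disjoint. There are at most $2tN/L\le4htN$ centres, and every node of $Z_\eta$ is within distance $r_\eta=2\rho+2$ of one of them. ∎

The reserve is independent of the cells. Put $\omega=\kappa\varepsilon\beta t/4$, so that $8htN=\omega\eta tN/2$. By Lemma 1, w.h.p. the number of reserve links between any two disjoint unions of cells satisfies
$$e(A,B)\ge\frac{\kappa\varepsilon\,x(A,B)}{2N}-\frac{\omega\eta tN}2 .\tag{4}$$

### Large sets are close to each other

**Lemma 6.** *W.h.p. the following holds for all $B,Y\subseteq Z$. If $|B|\ge9\eta tN$ and $Y$ has at least $\beta tN$ nodes on each side, then $\mathrm{dist}_X(B,Y)\le4r_\eta+1$.*

*Proof.* The cells meeting $B$ cover at least $\eta tN$ nodes. The cells meeting $Y$ cover at least $\beta tN/2$ nodes on each side. If these two families share a cell, we are done. Otherwise Eq. (4) gives at least $\omega\eta tN/2>0$ links between them. ∎

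### A core with an exact influence map

**Lemma 7.** *W.h.p. there are a set $Y_0\subseteq Z$ with at least $2\beta tN$ nodes on each side, and weights $w^0\ge0$ of total $O(N)$, with the following property. For every $R$, all but at most $w^0(R)$ nodes of $Y_0$ lie in one component of $X-R$.*

*Proof.* Take $\eta=\eta_0$, so that $r_\eta=O(1/t)$. The set $Z_\eta$ has at least $3\beta tN$ nodes on each side, and hence $S:=|Z_\eta|\ge96\eta tN$. For a union of cells $U$, write $e(U)=e(U,Z_\eta\setminus U)$. Equation (4) and the second part of Lemma 1 give
$$e(U)\ge\omega\bigl(\min(|U|,S-|U|)-\eta tN/2\bigr).\tag{5}$$

As is usual when extracting an expander, we discard a worst cut. Among unions of cells with $|U|\le S/2$, let $U_0$ maximize $\omega|U|/2-e(U)$. The maximum is nonnegative, so Eq. (5) gives $|U_0|\le\eta tN$. Set $Y_0=Z_\eta\setminus U_0$.

Give each node of $Z_\eta$ a shortest route to its centre. Give each reserve link inside $Z_\eta$ the route that runs through it from one centre to the other. All routes have $O(1/t)$ nodes. There are at most $2tN$ node routes, and w.h.p. at most $2\kappa\varepsilon t^2N=O(\omega tN)$ link routes. Define
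$$w^0_v=\#\{\text{node routes through }v\}+\frac8\omega\,\#\{\text{link routes through }v\}.$$
These weights have total $O(N)$.

Fix $R$, and let $b$ be the number of link routes that it meets. The intact link routes join the cells into classes. Let $U$ be the complement in $Z_\eta$ of the class with the most nodes. Then $e(U)\le b$. There are two cases.

- If $|U|\le S/4$, then $|U\cup U_0|\le S/2$. The choice of $U_0$ gives
$$\tfrac\omega2|U\setminus U_0|\le e(U\cup U_0)-e(U_0)\le e(U)\le b .$$
- If $|U|>S/4$, some union of classes has between $S/4$ and $3S/4$ nodes. Equation (5) then gives $b\ge\omega S/8$.

In both cases, at most $8b/\omega$ nodes of $Y_0$ lie outside the largest class. The nodes of that class whose own routes are intact lie in one component of $X-R$. ∎

### Proof of Proposition A

It suffices to obtain an error $O(\delta)N$ for each fixed $\delta>0$, and then to let $\delta\to0$ slowly. If $t<\delta$, take $w=0$.

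Otherwise use the scales $\eta_k=2^{-k}\eta_0$, stopping at the first one that is at most $\delta$. Each scale uses its own splitting of the same random links. There are finitely many scales, so w.h.p. Lemma 7 holds and Lemma 6 holds at all of them.

We assign nodes of $Z$ to nodes of the core $Y_0$, allowing at most $Q=\lceil2/\beta\rceil$ assignments per core node. At stage $k$, keep assigning as long as some unassigned node is within distance $4r_{\eta_k}+1$ of a core node that is not full.

At most $\beta tN$ core nodes are ever full, so at least $\beta tN$ remain available on each side. By Lemma 6, fewer than $9\eta_ktN$ nodes are unassigned after stage $k$.

Join each assigned node to its core node by a shortest route. Counted with multiplicity, these routes contain at most
$$2tN(4r_{\eta_0}+2)+\sum_{k\ge1}9\eta_{k-1}tN\,(4r_{\eta_k}+2)=O(N)\sum_{k\ge0}(k+1)2^{-k}=O(N)$$
nodes. The factors of $t$ cancel, which makes the bound uniform through the critical point.

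Let $w_v$ be $Qw_v^0$ plus the number of these routes through $v$. An assigned node lies in the component given by Lemma 7, unless its route meets $R$ or its core node lies outside that component. At most $w(R)$ nodes fail in these ways, and at most $9\delta N$ are unassigned. ∎

### Proof of Proposition B

Fix $\delta>0$. We show that w.h.p. the loss is $O(\delta)N$ whenever $\ell\le\delta^3N$. Applying this to dyadic values of $\delta$, down to one that tends to zero slowly, proves the proposition.

Let $K_2$ be a large constant, and let $K_1$ be large in terms of $K_2$. If $t\le K_1\delta$ there is nothing to prove. Otherwise apply Lemma 4 with $\eta=\delta/t$. Since $\gamma\ge f/6$, we have $\varepsilon\ge c\delta$ for some $c=c(\alpha,\kappa)>0$. The component $Z'$ misses at most $\delta N+o(N)$ nodes of $Z$, and has at least $3\beta tN$ nodes on each side.

Put $L=\lceil K_2/\delta^2\rceil$. Split a spanning tree of $Z'$ into link-disjoint subtrees with between $L$ and $3L$ links each. To do so, root the tree and repeatedly remove branches, totalling between $L$ and $2L$ links, at a deepest node with at least $L$ links below it. Merge the remainder into the last subtree.

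Assign each non-root node to the subtree that contains its parent link. This gives at most $2tN/L$ blocks. The set $R$ meets at most $\delta^3N$ subtrees, and their blocks contain at most $6K_2\delta N\le\beta tN$ nodes. The intact blocks thus cover at least $\beta tN$ nodes on each side.

Apply Lemma 1 with $s=4t\delta^2N/K_2$. Every split of the intact blocks into two parts of at least $\delta N$ nodes is crossed by at least
$$\kappa c\beta t\delta^2N/8-s>0$$
reserve links. By the grouping fact, all but $3\delta N$ nodes of the intact blocks lie in one component of $X-R$. ∎

## Influence map of the R-NoN

Under the R-NoN rule, the random interlinks help to decide which nodes are active. Given the active set, they are no longer independent. We show that a quarter of them can still be treated as independent. The positivity used below is a form of the known absence of zeros of the edge cover polynomial outside the disc of radius 4 [17]. We include a direct proof.

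**Lemma 8.** *Take independent Poisson links with means $x_e$, conditioned to cover a node set $W$, meaning that each node of $W$ has a link. The result has the law of a union of two independent random multigraphs. The second consists of independent Poisson links with means $x_e/4$.*

*Proof.* For a loopless multigraph $Y$, with parallel links distinguished, put
$$\Xi(Y,W)=\sum_{D\subseteq Y:\ Y\setminus D\text{ covers }W}(-1/4)^{|D|}.$$
We prove by induction on $|Y|$ that $\Xi\ge0$, and that $\Xi(Y,W\cup\{u\})\le2\,\Xi(Y,W)$.

Clearly $\Xi(Y,\emptyset)=(3/4)^{|Y|}$, and $\Xi(Y,W)=0$ if $W$ contains an isolated node. Let $u\notin W$ have degree $d\ge1$. For a link $e=uv$, the induction hypothesis gives
$$\Xi(Y,W)=\Xi(Y-e,W\setminus\{v\})-\tfrac14\,\Xi(Y-e,W)\ge\tfrac14\,\Xi(Y-e,W).$$
Removing all links at $u$ in turn yields $\Xi(Y,W)\ge4^{-d}\,\Xi(Y-u,W)\ge0$. Both claims now follow from the identity
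$$\Xi(Y,W\cup\{u\})=\Xi(Y,W)-(-1/4)^d\,\Xi(Y-u,W).$$

Give the multigraph with multiplicities $y_e$ the nonnegative weight $\Xi(Y,W)\prod_e x_e^{y_e}/y_e!$. These weights are summable, since $\Xi\le(5/4)^{|Y|}$. Convolve them with the Poisson law of means $x_e/4$. The result is proportional to
$$\prod_e\frac{x_e^{y_e}}{y_e!}\sum_{D:\ Y\setminus D\text{ covers }W}\bigl(\tfrac14-\tfrac14\bigr)^{|D|}=\mathbf 1\{Y\text{ covers }W\}\prod_e\frac{x_e^{y_e}}{y_e!},$$
which is the conditioned law. ∎

**Proof of Theorems 1 and 2.** Let $\kappa_1=\min(\kappa,1)$. Condition on all links except an independent part of rate $\kappa_1$ between input nodes on opposite sides. Under the modular rule, Propositions A and B now apply directly.

Under the R-NoN rule, let $W$ be the set of input nodes that have an exposed interlink, but none to a node of $I$. The nodes of $I\setminus W$ are active whatever the remaining links are. A node of $W$ is active exactly when it has one of the remaining links.

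Let $\Sigma$ be the active set. Each input node has a remaining link with probability at least $\alpha\kappa_1/2$. By Chebyshev's inequality, w.h.p. $\Sigma$ has at least $\alpha^2\kappa_1N/4$ nodes on each side.

Given $\Sigma$, the remaining links are Poisson links inside $\Sigma$, conditioned to cover $W\cap\Sigma$. By Lemma 8, the active graph is a graph $F$ together with independent random links of rate $\kappa_1/4$. Both propositions apply conditionally on $F$. Taking $R$ to be the set of nodes deactivated by $T$ gives the inequality of Theorem 2.

For each active node $j$ that has interlinks, fix one interlink neighbour $u(j)\in I$. Silencing $T$ can deactivate $j$ only if $j\in T$ or $u(j)\in T$. So if $w$ is the map of Proposition A, the map
$$w_i+\sum_{j:\,u(j)=i}w_j$$
satisfies Eq. (1), and its total is at most twice that of $w$. This proves Theorem 1.

Finally, $\mathrm{vol}(T)\le\sum_{u\in T}d_2(u)$, where $d_2(u)$ is the sum of the degrees of $u$ and its neighbours. When the fixed degrees are bounded, $d_2(u)$ has bounded moments. For each fixed $r$, Chebyshev's inequality gives $\sum_ud_2(u)^r\le C_rN$ w.h.p. Hölder's inequality then gives $\mathrm{vol}(T)/N\le C_r^{1/r}(|T|/N)^{1-1/r}$. Taking $r$ large proves the last assertion of Theorem 2. ∎

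**Proof of the Corollary.** At level $q\le q_0$, the input is w.h.p. $\frac12\alpha(1-q_0)$-balanced. Passing to $q'$ silences each input node with probability $(q'-q)/(1-q)$, independently of the network. Taking expectations in Eq. (1) gives the first claim.

For the second, Lemmas 2 and 8 show that $G(q)$ is approximated, to any fixed accuracy, by the fraction of nodes in active components of size at least some fixed $L$. With bounded fixed degrees, this fraction has variance $o(1)$, because the bounded-radius neighbourhoods of two random nodes are asymptotically independent. So $G(q)$ is concentrated for each $q$.

Monotonicity and the first claim extend this from a finite grid to all $q\le q_0$. Near $q=1$, use that $G$ is at most the fraction of nodes with input. ∎

## Catastrophic dependencies

**Proof of Theorem 3.** A graph of maximum degree $\Delta$ has at most $N(e\Delta)^k$ connected sets of $k$ nodes. Take a pair of connected sets, one in each module, of which the larger has $k$ nodes. The probability that each node of the larger set has an interlink to the smaller is at most $(\kappa k/N)^k$. The expected number of pairs with this property is thus at most
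$$2kN^2\,(e^2\Delta^2\kappa k/N)^k .$$

Sum this over $3\le k\le N/(2e^2\Delta^2\kappa)$. The terms with $k\le5\log_2N$ contribute at most $(\log N)^{C}/N$ in total, for a constant $C$. Each later term is at most $2N^32^{-k}$. So the sum is $o(1)$. Any pair that is viable for any input, with $k$ in this range, is among those counted. ∎

**Proof of Theorem 4.** Let $g(p)=\mathbb EG(1-p)$. By the Corollary, $g$ is $K'$-Lipschitz up to $o(1)$ on $p\ge(1-q_0)/2$, where $K'$ does not depend on the degree bound. Put $\nu_0=\min\{1/2,\,1/(2K')\}$.

Fix $q$ and run the cascade one node at a time. At each step, append to a list the first unlisted node that lies outside the large active components. Then reveal and silence the nodes that it supports. When no such node remains, complete the list in a fixed order.

The next node on the list depends only on the network, the initial input $I$, and the earlier revelations. So the positions $U_j$ of the supporters in the list are independent and uniform, and are independent of the network and of $I$. Set $U_j=\infty$ if $j$ has no supporter.

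The cascade ends after $\ell=(1-G_\nu)N$ steps, with input $\{j\in I:U_j>\ell\}$. For a deterministic $\ell$, this is an independent input of density $(1-q)(1-\nu\ell/N)$. By the Corollary and Lemma 2, the fraction of nodes in its large components equals $g$ at this density, up to $o(1)$. By monotonicity this holds w.h.p. for all $\ell$ at once. Therefore
$$G_\nu(q)=g\bigl((1-q)(1-\nu+\nu G_\nu(q))\bigr)+o(1).$$

Subtracting the equations for $q$ and $q'$ gives
$$|G_\nu(q)-G_\nu(q')|\le K'|q-q'|+\tfrac12|G_\nu(q)-G_\nu(q')|+o(1).$$
This is the claim with $K''=2K'$. Since $G_\nu$ is monotone in $q$, a finite grid makes it simultaneous for all $q,q'\le q_0$. ∎
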